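\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\umed}{\mathrm{umed}}
\newcommand{\GES}{\mathrm{GES}}

\begin{document}

\title{A short proof of the optimality of the uniform median for distributions on the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a family $F_{\theta}$ on the nonnegative integers has a strictly
monotone score function. Maronna and Yohai (2019) showed that the M-estimator
with smallest gross error sensitivity (GES) is obtained by matching the uniform
medians of the sample and of the model. We derive their theorem from one
identity and one inequality. The identity shows that the matching equation is
already a Fisher-consistent estimating equation. The inequality compares it
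directly with any other such equation. The proof uses neither Hampel's optimal
estimators nor a passage to the limit nor a formula for the uniform median. It
requires no continuity or monotonicity of the score in the parameter, and it
also gives the minimal GES and the uniqueness of the optimum.
\end{abstract}

\section{Introduction}

Let $F_{\theta}$ be a model with a real parameter, densities $p(x,\theta)$ and
score $\psi_{0}(x,\theta)=\partial\log p(x,\theta)/\partial\theta$. The bias
that a small fraction of outliers can cause in an estimator of $\theta$ is
measured, to first order, by the \emph{gross error sensitivity} (GES), which is
the supremum norm of the influence function. Among the Fisher-consistent
M-estimators, given by equations
\begin{equation}
\sum_{i=1}^{n}\psi(x_{i},\theta)=0, \label{Mest}
\end{equation}
Hampel (1974) found those with least asymptotic variance for a given bound on
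the GES.

If the variance is disregarded and the score is strictly monotone in $x$, the
best estimator for a continuous family matches the sample and model medians
(Maronna et al. 2019, p.~68). For families on the integers, Maronna and Yohai
(2019, Theorem 1) proved that the best estimator solves
\begin{equation}
\umed(F_{n})=\umed(F_{\widehat{\theta}_{n}}), \label{match}
\end{equation}
where $F_{n}$ is the empirical distribution and $\umed$ is the uniform median,
recalled below. They start from Hampel's solution and let its truncation
constant tend to zero. They then locate its centering constant and transform
its estimating equation into (\ref{match}).

The closest other result is the general solution of the minimum bias problem by
Rieder (1994, Theorem 5.5.1); see also the ``most B-robust'' estimators of
Hampel et al. (1986). For a real parameter it gives the smallest GES as
$1/\min_{c}\E_{\theta}|\psi_{0}-c|$. This is a result about influence
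functions. To reach (\ref{match}) from it, one must still find the value of the
extremal function at the atom where $\psi_{0}=c$, form the corresponding
estimating equation, and reduce that equation to (\ref{match}). This is much
the same calculation as the second half of the proof of Maronna and Yohai.

In this note we start from (\ref{match}) instead, so that no optimal function
has to be constructed and no two estimators have to be identified. All that
remains of the general theory is the elementary bound
$|\E\psi h|\leq\sup|\psi|\,\E|h|$. Its use with $h=\psi_{0}-c$ is classical, as
is the resulting value of the minimum. Our contribution is the direct argument
that (\ref{match}) attains it.

Section \ref{secUmed} writes (\ref{match}) in the form (\ref{Mest}). Section
\ref{secOpt} states the theorem, and Section \ref{secPois} applies it to the
Poisson family. The proofs are collected in Section \ref{secApp}.

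\section{The uniform median\label{secUmed}}

Let $x$ have distribution $F$ on the set $Z_{0}$ of nonnegative integers, and
let $u$ be uniform on $[-1/2,1/2]$ and independent of $x$. Then $\umed(F)$ is
the median of the continuous variable $x+u$. This median is unique if $F$ gives
positive mass to every point of $Z_{0}$. When there are several medians, as may
happen for $F_{n}$, the smallest is taken. Adding uniform noise to counts is an
old device; see Stevens (1950), Machado and Santos Silva (2005) and, for robust
estimation of a Poisson mean, Coeurjolly and Rousseau-Tr\'{e}panier (2019).

Put $g(\theta)=\umed(F_{\theta})$ and
\begin{equation}
\psi^{\ast}(k,\theta)=\Prob\{k+u>g(\theta)\}-\tfrac12,\qquad k\in Z_{0}.
\label{psistar}
\end{equation}
Averaging over $k$ gives, for every $F$,
\begin{equation}
\E_{F}\,\psi^{\ast}(x,\theta)=\Prob_{F}\{x+u>g(\theta)\}-\tfrac12,
\label{ident}
\end{equation}
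which vanishes exactly when $g(\theta)$ is a median of $x+u$. With $F=F_{n}$ we
see that a solution of (\ref{match}) solves (\ref{Mest}) for
$\psi=\psi^{\ast}$. With $F=F_{\theta}$ we get
$\E_{\theta}\psi^{\ast}(x,\theta)=0$. Thus \emph{(\ref{match}) defines a
Fisher-consistent M-estimator with function $\psi^{\ast}$}.

The function $\psi^{\ast}$ is $k-g(\theta)$ truncated at $\pm1/2$. Maronna and
Yohai (2019, Section 2) noticed this connection between the uniform median and
Huber's function, but did not use it in their proof.

\section{Minimizing the GES\label{secOpt}}

\subsection{The Hampel setting}

Let $\theta$ range over an open interval, and let $p(k,\theta)$ be positive and
differentiable in $\theta$ for each $k\in Z_{0}$. We keep the usual condition
$\E_{\theta}\psi_{0}=0$ of Hampel's theory, although the remark at the end of
Section \ref{appIF} shows that it can be dispensed with.

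The competing estimators are those of Hampel's problem (Hampel 1974; Hampel et
al. 1986, Sections 2.3 and 2.4), which is also the setting of the original
proof. They are given by all functions $\psi$ such that
\[
\E_{\theta}\psi(x,\theta)=0\quad\text{and}\quad
B(\psi,\theta):=\E_{\theta}\,\psi(x,\theta)\psi_{0}(x,\theta)
\text{ is finite and nonzero.}
\]
The first condition is Fisher consistency. In this setting the influence
function at $F_{\theta}$ is $\psi(\cdot,\theta)/B(\psi,\theta)$, so that
\begin{equation}
\GES(\psi,\theta)=\frac{\sup_{k}|\psi(k,\theta)|}{|B(\psi,\theta)|}.
\label{GES}
\end{equation}
We take nothing from Hampel's theory beyond this formulation of the problem.

\subsection{The optimal estimator}

\begin{theorem}
\label{main}Suppose that $\psi_{0}(x,\theta)$ is strictly monotone in $x$. Then
at every $\theta$ the estimator (\ref{match}) has the smallest GES among
Fisher-consistent M-estimators. More precisely, if $K\in Z_{0}$ is an integer
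nearest to $g(\theta)$, then every competing $\psi$ satisfies
\begin{equation}
\GES(\psi,\theta)\geq\GES(\psi^{\ast},\theta)
=\frac{1}{\E_{\theta}|\psi_{0}(x,\theta)-\psi_{0}(K,\theta)|}, \label{min}
\end{equation}
with equality if and only if $\psi(\cdot,\theta)$ is a nonzero multiple of
$\psi^{\ast}(\cdot,\theta)$.
\end{theorem}

See Section \ref{appMain} for the proof. Maronna and Yohai also assume that
$\psi_{0}$ is continuous and strictly monotone in $\theta$, which is not needed
here. No value of $\theta$ requires separate treatment: if $F_{\theta}(k)=1/2$
for some $k$, then $g(\theta)=k+1/2$ and either $k$ or $k+1$ serves as $K$. The
same proof applies when the support is a finite interval of at least two
integers.

Since $g$ need not be differentiable, one may ask whether the standard formula
for the influence function really holds for $\psi^{\ast}$. The next lemma
confirms that it does, at every $\theta$. It is not used in the proof of
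Theorem \ref{main}.

\begin{lemma}
\label{IF}Under the hypothesis of Theorem \ref{main}, $g$ is continuous and
strictly monotone. Let
$F^{\varepsilon}=(1-\varepsilon)F_{\theta}+\varepsilon\delta_{x_{0}}$, where
$\delta_{x_{0}}$ is the point mass at $x_{0}\in Z_{0}$. For small $\varepsilon$
the equation $g(t)=\umed(F^{\varepsilon})$ has a unique solution
$t_{\varepsilon}$, and
\[
\lim_{\varepsilon\downarrow0}\frac{t_{\varepsilon}-\theta}{\varepsilon}
=\frac{\psi^{\ast}(x_{0},\theta)}{B(\psi^{\ast},\theta)}.
\]
\end{lemma}

This is verified in Section \ref{appIF}.

\section{Application to the Poisson family\label{secPois}}

For the Poisson distribution with mean $\lambda$ the score is $x/\lambda-1$. By
Theorem \ref{main}, the estimator (\ref{match}) is optimal and its GES is
$\lambda/\E_{\lambda}|x-K|$. If $K=\lambda$, summing the identity
$(\lambda-k)p(k,\lambda)=\lambda[p(k,\lambda)-p(k-1,\lambda)]$ over $k\leq K$
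gives $\E_{\lambda}|x-K|=2\lambda p(K,\lambda)$, and the GES becomes
$1/(2p(K,\lambda))$. This is the case for $\lambda=5$, $10$ and $20$, where the
values are $2.85$, $4.00$ and $5.63$. Kohl (2005, Chapter 4) studies the same
model within Rieder's theory.

\section{Appendix: Proofs\label{secApp}}

\subsection{Proof of Theorem \ref{main}\label{appMain}}

Fix $\theta$ and omit it from the notation. Let
$h(k)=\pm[\psi_{0}(k)-\psi_{0}(K)]$, with the sign that makes $h$ increasing.
Then $h(k)$ has the sign of $k-K$. Since $|g-K|\leq1/2$, (\ref{psistar}) gives
$\psi^{\ast}(k)=1/2$ for $k>K$ and $\psi^{\ast}(k)=-1/2$ for $k<K$. Hence
$\sup|\psi^{\ast}|=1/2$ and $\psi^{\ast}h=|h|/2$ on all of $Z_{0}$.

An unbounded $\psi$ has infinite GES, and rescaling $\psi$ does not change
(\ref{GES}), so we may assume $\sup|\psi|=1/2$. Because $\psi$ and
$\psi^{\ast}$ have mean zero,
\begin{equation}
|B(\psi)|=|\E\,\psi h|\leq\tfrac12\E|h|=\E\,\psi^{\ast}h=|B(\psi^{\ast})|.
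\label{key}
\end{equation}
As $\E|h|>0$, we have $B(\psi^{\ast})\neq0$, and (\ref{min}) follows.

Equality in (\ref{key}) means that, after changing the sign of $\psi$ if
necessary, $\psi h=|h|/2$ everywhere. Then $\psi(k)=\psi^{\ast}(k)$ for
$k\neq K$, and also for $k=K$ since both functions have mean zero. Conversely,
all nonzero multiples of $\psi^{\ast}$ have the same GES. \hfill$\square$

\subsection{Proof of Lemma \ref{IF}\label{appIF}}

Write $H_{F}(y)=\Prob_{F}\{x+u\leq y\}$. For fixed $y$ this is a linear
combination of finitely many point probabilities of $F$. If
$y_{1}<g(\theta)<y_{2}$, the inequalities $H_{F}(y_{1})<1/2<H_{F}(y_{2})$ hold
for $F=F_{\theta}$. They therefore hold for $F=F_{t}$ with $t$ near $\theta$,
and for $F=F^{\varepsilon}$ with $\varepsilon$ small. It follows that $g$ and
$\psi^{\ast}(k,\cdot)$ are continuous, and that
$\umed(F^{\varepsilon})\rightarrow g(\theta)$.

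Take an integer $N>g(\theta)$. For $t$ near $\theta$ we have
$\psi^{\ast}(k,t)=1/2$ for all $k>N$. Since $\E_{t}\psi^{\ast}(x,t)=0$ and both
densities sum to one,
\begin{align}
\E_{\theta}\psi^{\ast}(x,t)
&=\sum_{k=0}^{N}\left[\psi^{\ast}(k,t)-\tfrac12\right]
[p(k,\theta)-p(k,t)]\nonumber\\
&=-(t-\theta)(b+o(1))\qquad\text{as }t\rightarrow\theta, \label{expand}
\end{align}
where $b=B(\psi^{\ast},\theta)-\tfrac12\E_{\theta}\psi_{0}
=B(\psi^{\ast},\theta)\neq0$.

By (\ref{ident}), the left side of (\ref{expand}) has the sign of
$g(\theta)-g(t)$, so this difference changes sign at $t=\theta$. As $\theta$ is
arbitrary, the continuous function $g$ has no local extremum and is therefore
strictly monotone. Consequently $t_{\varepsilon}$ exists for small
$\varepsilon$, is unique, and tends to $\theta$. Finally, (\ref{ident}) with
$F=F^{\varepsilon}$ gives
\[
(1-\varepsilon)\E_{\theta}\psi^{\ast}(x,t_{\varepsilon})
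+\varepsilon\psi^{\ast}(x_{0},t_{\varepsilon})=0.
\]
Inserting (\ref{expand}) and dividing by $\varepsilon$, we obtain
$(t_{\varepsilon}-\theta)/\varepsilon\rightarrow\psi^{\ast}(x_{0},\theta)/b$.
\hfill$\square$

\medskip

\textbf{Remark:} Optimality does not depend on the condition
$\E_{\theta}\psi_{0}=0$. Suppose that $\psi_{0}$ increases in $x$; in the
decreasing case replace $\theta$ by $-\theta$. Then all the ratios
$p(k+1,\theta)/p(k,\theta)$ increase with $\theta$, and hence so does
$(1-F_{\theta}(N))/F_{\theta}(N)$. Therefore
\[
\sum_{k=0}^{N}\psi_{0}(k,\theta)p(k,\theta)
=\frac{\partial F_{\theta}(N)}{\partial\theta}\leq0\qquad\text{for all }N.
\]
Being bounded below, $\psi_{0}$ is thus integrable, with
$\E_{\theta}\psi_{0}\leq0$. Integrability is all that Section \ref{appMain}
uses. In (\ref{expand}) we now have $b\geq B(\psi^{\ast},\theta)>0$, so the
actual GES of the estimator (\ref{match}), namely $1/(2b)$, is still at most
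the value (\ref{GES}) of any competitor.

\bigskip

\noindent\textbf{References}

\medskip

Coeurjolly, J.-F. and Rousseau-Tr\'{e}panier, J. (2019). The median of a
jittered Poisson distribution. arXiv:1901.05367.

Hampel, F.R. (1974). The influence curve and its role in robust estimation.
\emph{Journal of the American Statistical Association}, \textbf{69}, 383--393.

Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J. and Stahel, W.A. (1986).
\emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, New
York.

Kohl, M. (2005). \emph{Numerical Contributions to the Asymptotic Theory of
Robustness}. Doctoral dissertation, Universit\"{a}t Bayreuth.

Machado, J.A.F. and Santos Silva, J.M.C. (2005). Quantiles for counts.
\emph{Journal of the American Statistical Association}, \textbf{100},
1226--1237.

Maronna, R.A., Martin, R.D., Yohai, V.J. and Salibi\'{a}n-Barrera, M. (2019).
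\emph{Robust Statistics: Theory and Methods (with R)}, second edition. Wiley,
Chichester.

Maronna, R.A. and Yohai, V.J. (2019). Optimal robust estimators for families of
distributions on the integers. arXiv:1911.03982.

Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer, New York.

Stevens, W.L. (1950). Fiducial limits of the parameter of a discontinuous
distribution. \emph{Biometrika}, \textbf{37}, 117--129.

\end{document}
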